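# Source–channel duality up to a constant number of bits, and the chromatic number of strong products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hanson, Datta and Hsieh convert classical-quantum (c-q) channel codes into source codes with quantum side information at a cost of about $\log n$ bits, where $n$ is the blocklength. We show that a constant number of bits suffices, for every memoryless c-q channel and every fixed type, while the error probability grows by at most a prescribed factor $1+\eta$. The same holds for covariant channels with uniform i.i.d. sources. The result includes zero-error codes. There we prove that a strong product of any number of graphs, each on at most $k\ge2$ vertices, has chromatic number at most $100\ln k$ times its fractional chromatic number. Two examples limit further improvement. For covariant channels with at most $k$ letters, the worst zero-error cost over all blocklengths is $\log\log k+O(1)$ bits. For a mixture of two memoryless channels, $\log n-O(1)$ bits can be necessary.

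## 1. Introduction

Channel coding is a packing problem, and source coding with side information [2] is a covering problem. A channel code is one large set of words whose outputs can be told apart. A source code divides all possible words into such sets. If there are $N$ words and the best channel code has $M$ of them, one expects a source code with about $N/M$ messages.

For linear codes on suitably symmetric channels, the cosets provide this partition [3]. For general codes, Ahlswede and Dueck [4] cover a type class by permuted copies of the code, using Ahlswede's covering lemma [5]. Cheng, Hanson, Datta and Hsieh [1] extended this construction to quantum side information. It uses about $(N/M)\ln N$ messages. The extra factor, of order $n$, is the price of hitting the last few words with random copies.

The same factor occurs in graph theory. Zero-error source codes are colourings of the strong powers of a confusability graph $G$ [6], and Lovász's rounding theorem [7] gives
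$$\chi(G^{\boxtimes n})\le (1+n\ln|V(G)|)\,\chi_f(G^{\boxtimes n}). \tag{1}$$
Bounds of this kind suffice for identities between asymptotic rates, such as Marton's [8]. Recent work on graph powers [9] and on compression with quantum side information [10] still pays $O(\log n)$ bits for such sampling steps. The error exponent of a c-q channel is now known at high rates [11, 12], but that does not compare optimal codes at low rates or at zero error.

We remove the factor $n$. Write $P_{\rm s}(L)$ and $P_{\rm c}(M)$ for the optimal error probabilities of source codes with $L$ messages and channel codes with $M$ messages. For each channel, fixed type and $\eta>0$, there is a constant $C$ such that, at every blocklength and for all $M\le N$,
$$LM\ge CN\quad\Longrightarrow\quad P_{\rm s}(L)\le(1+\eta)P_{\rm c}(M).$$
We also replace the factor in (1) by $100\ln|V(G)|$ for every graph with at least two vertices. To our knowledge, no bound independent of $n$ was known for general graphs. Neither result requires knowing the optimal codes, or even their rates.

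The construction stops the random covering early and then covers the missed words more cheaply. Partial random covers followed by a recursive step were used for covering codes by Krivelevich, Sudakov and Vu [13], and for Turán systems by Pikhurko [14]. The difficulty here is that the code is arbitrary, so the events that different words are missed can be strongly correlated. Lemma 3.4 handles any such correlations. It combines a hierarchy of clusters, in the style of Gács [15] and Bravyi and Haah [16], with a greedy choice of witnesses, in the spirit of Kleitman and Winston [17].

Section 2 fixes notation. Section 3 states and proves the duality, and Section 4 gives the lower bounds. Section 5 lists what remains open. Two quantum estimates are proved in Appendix A.

## 2. The information-theoretic tasks

Throughout, $\log$ has base 2 and Hilbert spaces are finite-dimensional.

### 2.1. Source coding and channel coding

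Let $\mathscr W:x\mapsto\rho^x$ be a c-q channel on an alphabet $\mathcal X$ of size $k\ge2$. A word $\mathbf x\in\mathcal X^n$ has output $\rho^{\mathbf x}=\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$.

A *code* is a set $U$ of words of equal length, with operators $\Pi_{\mathbf x}\ge0$ satisfying $\sum_{\mathbf x\in U}\Pi_{\mathbf x}\le \mathbb 1$. The error of a word is
$$e_U(\mathbf x)=1-\operatorname{Tr}\Pi_{\mathbf x}\rho^{\mathbf x}.$$
We call $U$ an *$\varepsilon$-code* if all these errors are at most $\varepsilon$. Subsets of a code inherit its operators.

We consider two choices of a set $\Omega\subseteq\mathcal X^n$, and put $N=|\Omega|$.

**(i) The constant type case.** Here $\Omega=T_Q^n$, the set of words with empirical distribution $Q$. A *symmetry* is a permutation of the coordinates.

**(ii) The covariant case.** Here $\Omega=\mathcal X^n$. We assume that there is a transitive group $\mathfrak G$ of permutations of $\mathcal X$, and unitaries $V_g$, with $\rho^{gx}=V_g\rho^xV_g^\dagger$. A *symmetry* is an element of $\mathfrak G^n$.

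In both cases the symmetries act transitively on $\Omega$, and they map codes to codes with the same errors.

A source code with $L$ messages is a partition of $\Omega$ into at most $L$ codes. Let $P_{\rm s}(L)$ be its least possible error, averaged uniformly over $\Omega$. For $1\le M\le N$, let $P_{\rm c}(M)$ be the least average error of a code $U\subseteq\Omega$ of size $M$. Repeated codewords would not help, since their decoding operators can be merged and the duplicates replaced by unused words.

In case (i), the exponents of [1] are
$$e_{\rm s}(n,R,Q)=-\tfrac1n\log P_{\rm s}(\lceil2^{nR}\rceil),\qquad e_{\rm c}(n,R,Q)=-\tfrac1n\log P_{\rm c}(\lfloor2^{nR}\rfloor).$$

### 2.2. Zero error and fractional covers

Two letters or words are *confusable* if their outputs are not orthogonal. Define
$$\kappa=\min_{a,b\text{ confusable}}\operatorname{Tr}\sqrt{\rho^a}\sqrt{\rho^b}\in(0,1],\qquad A=8/\kappa^2 .$$

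The confusability graph $G$ joins distinct confusable letters. In a strong product of graphs, distinct words are adjacent if they are equal or adjacent in every coordinate. Thus $G^{\boxtimes n}$ is the confusability graph of words. We have $P_{\rm c}(M)=0$ exactly when $M$ is at most the independence number $\alpha$ of the subgraph induced on $\Omega$. Likewise, $P_{\rm s}(L)=0$ exactly when $L$ is at least its chromatic number $\chi$.

Let $\mu$ be a finitely supported nonnegative measure on sets or codes, and let $\mathcal C_{\mathbf x}$ be the family of its members that contain $\mathbf x$. We call $\mu$ a *fractional cover* of $Z$ if $\mu(\mathcal C_{\mathbf x})\ge1$ for all $\mathbf x\in Z$. Its *weight* is its total mass. It is *exact* if its members lie in $Z$ and equality always holds.

Any fractional cover can be trimmed to an exact one of the same weight. Remove the words outside $Z$, and then remove each overcovered word from an appropriate share of the mass.

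The fractional chromatic number $\chi_f$ is the least weight of a fractional cover by independent sets. For every graph $H$, Lovász's theorem [7] gives
$$\chi(H)\le(1+\ln|V(H)|)\,\chi_f(H). \tag{2}$$

## 3. Operational duality

We first recall the result to be improved.

**Theorem [Cheng, Hanson, Datta and Hsieh, [1, Theorem 3.2]].** *Let $\delta_n=\frac1n\log(2n\log k+1)$ and $\delta_n'=\frac{k+1}n\log(n+1)$. For every type $Q$ and $R\ge\delta_n$,*
$$e_{\rm c}(n,H(Q)-R+\delta_n,Q)-\tfrac1n\le e_{\rm s}(n,R,Q)\le e_{\rm c}(n,H(Q)-R-\delta'_n,Q)+\tfrac1n\log(1+\tfrac1n).$$

Our main result is the following.

**Theorem 3.1 (Duality up to a constant number of bits).** *Let $\eta,q\in(0,1]$. There is a constant $C=C(k,\kappa,q,\eta)$ with the following property. Suppose that either case (i) holds and every nonzero entry of $Q$ is at least $q$, or case (ii) holds. Then for all $n$, all $L\ge1$ and all $1\le M\le N$,*
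$$LM\ge CN\ \Longrightarrow\ P_{\rm s}(L)\le(1+\eta)P_{\rm c}(M), \tag{3}$$
$$LM\le N/C\ \Longrightarrow\ P_{\rm c}(M)\le(1+\eta)P_{\rm s}(L). \tag{4}$$

The new part is (3). Implication (4) is the pigeonhole argument of [1, 4] with a different choice of parameter.

**Corollary 3.2 (Error exponents at fixed type).** *In case (i) of Theorem 3.1, put $H_n=\frac1n\log|T_Q^n|$ and $K=1+\log C$. For $K/n\le R\le H_n-K/n$,*
$$e_{\rm c}\big(n,H_n-R+\tfrac Kn,Q\big)-\tfrac{\log(1+\eta)}n\le e_{\rm s}(n,R,Q)\le e_{\rm c}\big(n,H_n-R-\tfrac Kn,Q\big)+\tfrac{\log(1+\eta)}n .$$

This follows from Theorem 3.1, with the extra bit in $K$ absorbing the rounding of message sizes. For fixed $Q$, Stirling's formula gives
$$H_n=H(Q)-\frac{|\operatorname{supp}Q|-1}{2}\cdot\frac{\log n}{n}+O(1/n).$$
The terms of order $(\log n)/n$ in the rates on the two sides therefore agree.

At zero error and on the full product space, no symmetry is needed and the constant is explicit.

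**Theorem 3.3 (Strong products).** *Let $G_1,\dots,G_n$ be graphs with at most $k$ vertices each, where $k\ge2$. Then*
$$\chi(G_1\boxtimes\dots\boxtimes G_n)\le100\,(\ln k)\;\chi_f(G_1\boxtimes\dots\boxtimes G_n).$$

Section 3.1 develops the common tool. Theorem 3.3 is proved in Section 3.2, and Theorem 3.1 in Sections 3.3 and 3.4.

### 3.1. The words missed by a random cover

An *$m$-fibre* is the set of all words in $\mathcal X^n$ with given last $n-m$ letters. Our plan rests on the fact that covering these suffixes is exponentially cheaper in $m$ than covering whole words. A set is therefore cheap to cover if its part in each $m$-fibre is cheap. We show that the words missed by a random cover split into such sets, one for each scale $m$, and a very small remainder.

A *sample of intensity $t$* from $\mu$ draws each member $U$ an independent Poisson number of times, with mean $t\mu(\{U\})$. It contains no member of a family $\mathcal S$ with probability $e^{-t\mu(\mathcal S)}$.

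**Lemma 3.4 (Structure of the missed words).** *Let $\mu$ be an exact fractional cover of $Z\subseteq\mathcal X^n$. Let $s,h\ge1$ be integers with $sh\le n$, let $t>0$, and put $\beta=k^{2s}e^{-t/2}$. Let $\Lambda\subseteq Z$ be the set of words missed by a sample of intensity $t$. There is a partition $\Lambda=\Lambda_1\sqcup\dots\sqcup\Lambda_{h+1}$, determined by the sample, such that:*

*(a) for $1\le j\le h$ and every $sj$-fibre $F$, the set $\Lambda_j\cap F$ has a fractional cover of weight at most $4^j$ by members of $\mu$;*

*(b) for $1\le j\le h+1$ and every $\mathbf x\in Z$, we have $\Pr[\mathbf x\in\Lambda_j]\le\beta^{2^{j-1}}$.*

*Proof.* Call the $sj$-fibres *fibres of level $j$*. Fibres of level 0 are single words, and each fibre of level $j\geq1$ consists of $k^s$ fibres of level $j-1$.

*Clusters.* A *0-cluster* is a word of $Z$. A *$j$-cluster* is the concatenation of two $(j-1)$-clusters lying in one fibre of level $j$, so it is a sequence of $2^j$ words. Let $N_j$ be the largest number of $j$-clusters in a fibre of level $j$. Then $N_0\le1$ and $N_j\le(k^sN_{j-1})^2$. By induction,
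$$k^{2s}N_j\le(k^{2s})^{2^j}. \tag{5}$$

*Freshness.* Call a sequence $(\mathbf x_1,\dots,\mathbf x_r)$ *fresh over* a family $\mathcal S$ if
$$\mu\Big(\mathcal C_{\mathbf x_i}\setminus\big(\mathcal S\cup\mathcal C_{\mathbf x_1}\cup\dots\cup\mathcal C_{\mathbf x_{i-1}}\big)\Big)\ge\tfrac12\qquad(1\le i\le r).$$
Call it *fresh* if it is fresh over $\emptyset$. This property does not depend on the sample, and it follows from freshness over any family.

A fresh sequence satisfies $\mu(\bigcup_i\mathcal C_{\mathbf x_i})\ge r/2$, so it lies in $\Lambda$ with probability at most $e^{-tr/2}$. Fix a fibre $F$ of level $j$ or $j+1$. It contains at most $k^sN_j$ $j$-clusters, and so (5) gives
$$\Pr[\Lambda\cap F\text{ contains a fresh }j\text{-cluster}]\le\beta^{2^j}. \tag{6}$$

Let $\Lambda_{h+1}$ be the union of the sets $\Lambda\cap F$, with $F$ of level $h$, that contain a fresh $h$-cluster. Then (b) holds for $j=h+1$.

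*Descent.* Inside the other fibres of level $h$, we assign a family $\mathcal S_F$ to each fibre $F$ of level $h,h-1,\dots,1$, in this order. Let $\mathcal A_F$ be the union of the families assigned to fibres strictly containing $F$. We maintain the following invariant:

> If $F$ has level $j$, then $\Lambda\cap F$ contains no $j$-cluster that is fresh over $\mathcal A_F$.

It holds at level $h$. Suppose that it holds for a fibre $F$ of level $j\ge1$. If $\Lambda\cap F$ contains a $(j-1)$-cluster fresh over $\mathcal A_F$, choose the first in some fixed order, and let $\mathcal S_F$ be the union of the families $\mathcal C_{\mathbf x}$ over its words. Otherwise let $\mathcal S_F=\emptyset$. Exactness gives $\mu(\mathcal S_F)\le2^{j-1}$.

Now no $(j-1)$-cluster in $\Lambda\cap F$ is fresh over $\mathcal A_F\cup\mathcal S_F$. This is immediate if no cluster was chosen. If one was chosen, appending such a cluster to it would give a $j$-cluster fresh over $\mathcal A_F$. The invariant therefore passes to level $j-1$.

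*The partition.* Take $\mathbf x\in\Lambda\setminus\Lambda_{h+1}$, and let $F_j$ be its fibre of level $j$. At level 0 the invariant says that
$$\mu\big(\mathcal C_{\mathbf x}\cap(\mathcal S_{F_1}\cup\dots\cup\mathcal S_{F_h})\big)>\tfrac12 .$$
Hence $\mu(\mathcal C_{\mathbf x}\cap\mathcal S_{F_j})\ge2^{-j-1}$ for some $j$. Put $\mathbf x$ in $\Lambda_j$ for the least such $j$.

The restriction of $2^{j+1}\mu$ to $\mathcal S_F$ covers $\Lambda_j\cap F$ and has weight at most $4^j$. This proves (a). Finally, $\mathbf x\in\Lambda_j$ forces $\mathcal S_{F_j}\neq\emptyset$, so $\Lambda\cap F_j$ contains a fresh $(j-1)$-cluster. Thus (b) follows from (6). ∎

The next lemma combines covers of the fibres with a cover of the suffixes.

**Lemma 3.5 (Gluing).** *Let $Z\subseteq\mathcal X^m\times Y$. Suppose that $Y$ has a fractional cover of weight $w$ by $\varepsilon$-codes, and that each set $Z_{\mathbf y}=\{\mathbf z:(\mathbf z,\mathbf y)\in Z\}$ has a fractional cover of weight at most $r$ by $0$-codes, where $r\ge1$. Then $Z$ has an exact fractional cover of weight at most $rw$ by $\varepsilon$-codes. The same holds in a strong product of graphs, with independent sets in place of codes.*

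*Proof.* After adding mass on the empty set and normalizing, the cover of $Z_{\mathbf y}$ is the law of a random $0$-code $I_{\mathbf y}$. Each element of $Z_{\mathbf y}$ belongs to it with probability at least $1/r$.

Replace each member $V$ of the cover of $Y$ by the random set $\bigcup_{\mathbf y\in V}I_{\mathbf y}\times\{\mathbf y\}$, multiply the resulting measure by $r$, and trim. To decode, first determine $\mathbf y$ from the last $n-m$ systems. Then distinguish the orthogonal states of $I_{\mathbf y}$ on the first $m$ systems. In the graph version the displayed union is independent. ∎

### 3.2. Colouring strong products

*Proof of Theorem 3.3.* Deleting an edgeless factor changes neither $\chi$ nor $\chi_f$, so we assume that every factor has an edge. If $n<70$, the claim follows from (2). Let $n\ge70$ and $h=\lceil\log n\rceil$, so that $h(h+3)\le n$. Identify the vertex sets with subsets of $\mathcal X$, and let $\lambda$ be the fractional chromatic number of the product.

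The product of the first $m$ factors contains a clique $\mathcal K$ of size $2^m$. Given an independent set, keep its words with prefix in $\mathcal K$ and delete their prefixes. This map is injective, and its image is independent. Applied to an optimal fractional cover, it covers each suffix with mass at least $2^m$. Therefore
$$\chi_f(G_{m+1}\boxtimes\dots\boxtimes G_n)\le2^{-m}\lambda. \tag{7}$$

We colour in rounds $i=0,\dots,h-1$. Before round $i$, the uncoloured words have an exact fractional cover $\mu_i$ by independent sets, of weight at most $2^{-i}\lambda$. This is true for $i=0$.

Apply Lemma 3.4 to $\mu_i$ with
$$s=i+4,\qquad t=(4i+20)\ln k,\qquad\text{so that }\beta=k^{-2}.$$
By (b), $\Pr[\Lambda_{h+1}\ne\emptyset]\le k^nk^{-2n}<\frac12$. By Markov's inequality, the sample has at most $2t\,2^{-i}\lambda$ members with probability at least $\frac12$. Fix a sample that obeys this size bound and has $\Lambda_{h+1}=\emptyset$. Use one new colour for each of its members.

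By (a), (7) and Lemma 3.5, the words still uncoloured have a fractional cover of weight at most
$$\sum_{j\ge1}4^j\,2^{-sj}\lambda=\sum_{j\ge1}2^{-(i+2)j}\lambda\le2^{-i-1}\lambda .$$
This provides $\mu_{i+1}$.

After $h$ rounds the weight is at most $\lambda/n$. By (2), the remaining words need at most $2\lambda\ln k$ colours. The total number of colours is at most
$$\Big(2\sum_{i\ge0}(4i+20)2^{-i}+2\Big)\lambda\ln k=98\,\lambda\ln k .\qquad∎$$

### 3.3. Building source codes from channel codes

Two things change in Theorem 3.1. First, deleting $m$ letters may multiply the error by $A^m$. Lemma 3.4(b) compensates for this, because very few words need a long deletion. Second, some words of a type class have no useful letters in their prefix. We handle these by averaging over all orders of the coordinates.

The following two facts are proved in Appendix A.

**Lemma 3.6 (Close codewords).** *Let $m\ge1$. Two distinct words of an $A^{-m}$-code that differ in at most $m$ positions are not confusable.*

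**Lemma 3.7 (Deleting a letter).** *Let $a,b$ be confusable letters, possibly equal. Let $U$ be an $\varepsilon$-code with $A\varepsilon\le1$, all of whose words begin with $a$ or $b$. Deleting the first letter is injective on $U$, and the image can be made an $A\varepsilon$-code.*

If no two distinct letters occurring in $\Omega$ are confusable, then $P_{\rm s}(1)=0$ and (3) is trivial. We therefore fix distinct confusable letters $a,b$ that occur in $\Omega$. The next lemma replaces (7).

**Lemma 3.8 (Covering the suffixes).** *Assume the hypotheses of Theorem 3.1. Let $U\subseteq\Omega$ be a nonempty $\varepsilon$-code and put $\lambda=N/|U|$. Let $1\le m<n$ and $A^m\varepsilon\le1$. There is a set $Y_m\subseteq\mathcal X^{n-m}$ such that:*

*(a) $Y_m$ has a fractional cover by $A^m\varepsilon$-codes of weight at most $(m+1)^k2^{-qm/2}\lambda$;*

*(b) if the letters of any $\mathbf x\in\Omega$ are put in uniformly random order, the last $n-m$ form a word of $Y_m$ with probability at least $1-2e^{-q^2m/2}$.*

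*Proof.* In case (i), let $Y_m$ consist of the suffixes of those words of $\Omega$ whose first $m$ letters include at least $g=\lceil qm/2\rceil$ copies of each of $a$ and $b$. By Hoeffding's inequality for sampling without replacement [18], a letter's frequency among $m$ samples falls short of its mean by $u$ or more with probability at most $e^{-2u^2m}$. Taking $u=q/2$ gives (b).

The set $Y_m$ is a union of at most $(m+1)^k$ type classes, one for each admissible type of prefix. Fix one of them, $Y$. There is a word $\mathbf z_0$ of length $m-2g$ such that
$$\mathcal K=\{ab,ba\}^g\times\{\mathbf z_0\}\quad\text{satisfies}\quad\mathcal K\times Y\subseteq\Omega .$$
Let $\sigma$ be a uniformly random symmetry. Apply Lemma 3.7 $m$ times to $\sigma U\cap(\mathcal K\times Y)$ to obtain an $A^m\varepsilon$-code $V\subseteq Y$. The deletion is injective, so for every $\mathbf y\in Y$,
$$\Pr[\mathbf y\in V]=\sum_{\mathbf z\in\mathcal K}\Pr[(\mathbf z,\mathbf y)\in\sigma U]=2^g/\lambda .$$
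The law of $V$, multiplied by $2^{-g}\lambda$, covers $Y$. Summing over the type classes proves (a).

In case (ii), use the same argument with $Y=Y_m=\mathcal X^{n-m}$ and $\mathcal K=\{a,b\}^m$. ∎

*Proof of (3).* We proceed in five steps. All constants depend only on $k,\kappa,q,\eta$.

**1. The initial cover.** Put $\varepsilon=P_{\rm c}(M)$, and keep the best $\lceil M/2\rceil$ words of an optimal channel code. They form a $2\varepsilon$-code $U$ with average error at most $\varepsilon$. Put $\lambda=N/|U|\le2N/M$.

For a measure $\mu$ on codes, define
$$\operatorname{Err}(\mu)=\frac1N\sum_V\mu(\{V\})\sum_{\mathbf x\in V}e_V(\mathbf x).$$
Trimming does not increase this quantity. Let $\mu_0$ be $\lambda$ times the law of $\sigma U$ for a uniformly random symmetry $\sigma$. It is an exact cover of $\Omega$ of weight $\lambda$, and $\operatorname{Err}(\mu_0)\le\varepsilon$.

**2. Parameters.** Put $\gamma=\eta/10$ and $\theta=\max\{\varepsilon,1/N\}$. Choose an integer $s_0$ so large that
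$$\max\big\{(m+1)^k2^{-qm/2},\ 2e^{-q^2m/2}\big\}\le32^{-m/s_0}\qquad\text{for all }m\ge s_0. \tag{8}$$

There is a constant $\theta_0\in(0,\frac14]$ such that, whenever $\theta<\theta_0$, the numbers
$$h=1+\lceil\log\log(1/\theta)\rceil,\qquad m_*=s_0h^2$$
satisfy
$$2A^{2m_*}\theta\le1,\qquad k^{m_*}\theta<1. \tag{9}$$
This holds because $m_*=o(\log(1/\theta))$ as $\theta\to0$. Since $\theta\ge k^{-n}$, the second inequality gives $m_*<n$. If $\theta\ge\theta_0$, set $h=m_*=0$ instead.

For $0\le i<h$, put
$$s^{(i)}=s_0(i+1),\qquad\beta_i=\gamma^2\,2^{-i-4}A^{-s^{(i)}},\qquad t_i=2\ln\big(k^{2s^{(i)}}/\beta_i\big).$$
Put also $t_h=\ln(2/(\gamma^2\theta))$. Then $t_i=O(i+1)$ for $i<h$, and $t_h2^{-h}=O(1)$. Hence, for a constant $C_1$,
$$\sum_{i=0}^ht_i2^{-i}\le C_1. \tag{10}$$

**3. The rounds.** Before round $i$, we have a set $\Omega_i$ of waiting words, with $\Omega_0=\Omega$. We also have an exact cover $\mu_i$ of $\Omega_i$ by $2A^{m_*}\varepsilon$-codes, of weight at most $2^{-i}\lambda$.

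In round $i=0,\dots,h$, draw a sample of intensity $t_i$ from $\mu_i$. Each drawn code becomes a message. Assign each covered word to a uniformly random drawn code that contains it.

Given that $\mathbf x$ is covered, its code has law $\mu_i|_{\mathcal C_{\mathbf x}}$, which is a probability measure by exactness. So, conditionally on the past, the words assigned in round $i$ contribute at most $\operatorname{Err}(\mu_i)$ to the expected error.

In round $h$, discard all missed words. In a round $i<h$, we build the next cover as follows. Write $s=s^{(i)}$, and let $\Lambda$ be the missed set.

For each order $\pi$ of the coordinates, Lemma 3.4 gives a partition $\Lambda=\bigsqcup_j\Lambda_j^\pi$, with $\beta=\beta_i$. Apply Lemma 3.8 to the $2\varepsilon$-code $U$, which (9) permits for $m\le m_*$. For $j\le h$, let $Z_j^\pi$ consist of the words of $\Lambda^\pi_j$ whose last $n-sj$ letters, in the order $\pi$, form a word of $Y_{sj}$.

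By (9), the members of $\mu_i$ are $A^{-m_*}$-codes. By Lemma 3.6, the words of such a code in any one $sj$-fibre have pairwise non-confusable prefixes. Those prefixes thus form a $0$-code. Lemmas 3.4(a), 3.5 and 3.8(a), together with (8), now give an exact cover $\nu_j^\pi$ of $Z_j^\pi$ by $2A^{sj}\varepsilon$-codes, of weight at most $4^j32^{-(i+1)j}\lambda$.

Let $\pi$ be uniformly random. Discard the words $\mathbf x\in\Lambda$ with $\Pr_\pi[\mathbf x\in\Lambda^\pi_{h+1}]>\frac14$, and let $\Omega_{i+1}$ be the rest of $\Lambda$. By Lemma 3.8(b) and (8), every $\mathbf x\in\Omega_{i+1}$ satisfies
$$\Pr_\pi\Big[\mathbf x\in\bigcup_{j\le h}Z_j^\pi\Big]\ge1-\tfrac14-\sum_{j\ge1}32^{-j}\ge\tfrac12 .$$
Therefore $2\,\mathbb E_\pi\sum_{j\le h}\nu_j^\pi$ covers $\Omega_{i+1}$. Trim it to obtain $\mu_{i+1}$. Its members are $2A^{m_*}\varepsilon$-codes, and its weight is at most
$$2\lambda\sum_{j\ge1}8^{-(i+1)j}\le2^{-i-1}\lambda .$$

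**4. Expected losses.** Lemma 3.4(b) and the inequality $2^{j-1}\ge j$ give
$$\mathbb E\operatorname{Err}(\mu_{i+1})\le2\sum_{j\ge1}\beta_i^{2^{j-1}}\cdot2A^{sj}\varepsilon\le4\varepsilon\sum_{j\ge1}(\beta_iA^s)^j\le\gamma\,2^{-i-1}\varepsilon .$$
The assigned words therefore contribute at most $(1+\gamma)\varepsilon$ to the expected error.

By Lemma 3.4(b) and Markov's inequality, a given word is discarded in round $i<h$ with probability at most
$$4\beta_i^{2^h}\le4\beta_i\,2^{-2^{h-1}}\le4\beta_i\theta .$$
In round $h$ this probability is at most $e^{-t_h}=\gamma^2\theta/2$. So the expected fraction of discarded words is at most $\gamma^2\theta$. By (10), the expected number of messages is at most $C_1\lambda$.

**5. A deterministic code.** By Markov's inequality:

- the assigned words contribute more than $(1+5\gamma)\varepsilon$ with probability at most $\frac{1+\gamma}{1+5\gamma}<1-2\gamma$, and with probability zero if $\varepsilon=0$;
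- the discarded fraction exceeds $\gamma\theta$ with probability at most $\gamma$;
- the number of messages exceeds $C_1\lambda/\gamma$ with probability at most $\gamma$.

Fix an outcome in which none of these events occurs, and encode the discarded words arbitrarily. If $\theta=1/N$, fewer than one word is discarded, so none is. Otherwise $\theta=\varepsilon$. In both cases the total error is at most $(1+6\gamma)\varepsilon\le(1+\eta)\varepsilon$.

Since $\lambda\le2N/M$, this proves (3) for any $C\ge2C_1/\gamma$. ∎

### 3.4. Building channel codes from source codes

*Proof of (4).* We may assume $C\ge1+1/\eta$. Take an optimal source code with $L$ messages. Its parts of size less than $M$ contain at most $LM\le N/C$ words in total. The average error over the remaining words is therefore at most
$$\frac{P_{\rm s}(L)}{1-1/C}\le(1+\eta)P_{\rm s}(L).$$
Some part of size at least $M$ has average error no larger than this. Its best $M$ words form the required channel code. ∎

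## 4. Limits of the duality

Both examples use the Kneser graph whose vertices are the $r$-subsets of a $3r$-set, with disjoint subsets adjacent. The subsets containing a fixed point form an independent set of density $1/3$. By Lovász's theorem [19], the chromatic number is $r+2$.

Let $\Delta(n,k)$ be the supremum of
$$\frac{\alpha(G^{\boxtimes n})\,\chi(G^{\boxtimes n})}{|V(G)|^n}$$
over the confusability graphs $G$ of covariant channels with at most $k$ letters. Thus $\log\Delta(n,k)$ is the worst number of bits lost in passing from optimal zero-error channel codes to optimal zero-error source codes.

**Proposition 4.1 (Dependence on the alphabet).** *For all $n\ge1$ and $k\ge2$,*
$$3^{-n-1}\log k\le\Delta(n,k)\le100\ln k .$$
*In particular, $\sup_n\log\Delta(n,k)=\log\log k+O(1)$.*

*Proof.* Averaging a largest independent set over the symmetries gives $\chi_f(G^{\boxtimes n})\le|V(G)|^n/\alpha(G^{\boxtimes n})$. The upper bound then follows from Theorem 3.3.

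The lower bound is the classical gap for Kneser graphs. It is trivial for $k<8$, since $\Delta(n,k)\ge1$. Otherwise put $r=\lfloor\frac13\log k\rfloor$, so that the Kneser graph $G$ has at most $8^r\le k$ vertices. The channel that outputs a uniformly random edge containing its input is covariant, and its confusability graph is $G$. We have
$$\alpha(G^{\boxtimes n})\ge(|V(G)|/3)^n,\qquad\chi(G^{\boxtimes n})\ge r+2\ge\tfrac13\log k .\qquad∎$$

The fixed-type construction of [1] uses only that permuting the input permutes the output systems. It therefore also applies to mixtures of memoryless channels. In that generality its factor of order $n$ cannot be improved.

**Proposition 4.2 (A mixture of two channels).** *There are two classical channels $W_1,W_2$ from $\{0,1\}$ to $\{0,1,2\}$ with the following property. Let $n=3r$, let $\Omega$ be the set of words with exactly $r$ ones, and let the outputs be produced by $\frac12(W_1^{\otimes n}+W_2^{\otimes n})$. Then*
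$$P_{\rm c}(N/3)=0,\qquad\text{whereas}\qquad P_{\rm s}(L)\ge2^{-2n}\quad\text{for all }L\le n/3+1 .$$

*Proof.* For $c\in\{1,2\}$, let $W_c$ send $1$ to $c$, and send $0$ to a uniformly random element of $\{0,1,2\}\setminus\{c\}$.

An output is possible for $\mathbf x$ exactly when the support of $\mathbf x$ is the set of positions of its ones, or the set of positions of its twos. So distinct words of $\Omega$ are confusable exactly when their supports are disjoint. The confusability graph is the Kneser graph, and hence $P_{\rm c}(N/3)=0$.

If $L\le r+1$, two confusable words receive the same message. They share an output that has probability at least $2^{-1-2n/3}$ under each. The average error is therefore at least $2^{-1-2n/3}/N\ge2^{-2n}$. ∎

## 5. Discussions

For memoryless side information and a fixed type, the $\log n$ bits of the covering lemma are avoidable, down to and including zero error. Proposition 4.2 shows that permutation symmetry alone cannot give this conclusion. Our proof uses the product structure to build new codes by deleting and replacing letters.

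Three questions remain open.

1. **Dependence on the type.** Our constant in case (i) depends on the smallest nonzero entry of $Q$. We do not know whether this dependence is necessary. The lower bound of Proposition 4.1 concerns case (ii) only.

2. **Long blocks.** Proposition 4.1 determines the worst loss over all blocklengths, but its lower bound weakens as $n$ grows. We do not know whether $\chi(G^{\boxtimes n})/\chi_f(G^{\boxtimes n})\to1$ for every fixed graph.

3. **General i.i.d. sources.** The construction in [1, Theorem 3.1] also transmits the type of the source word. This costs a further $O(\log n)$ bits, which our results avoid only for uniform sources with covariant side information.

## Appendix A. Remaining proofs

Let $\psi_a=(\sqrt{\rho^a}\otimes\mathbb 1)\sum_i|i\rangle|i\rangle$ be the canonical purification of $\rho^a$, so that $\langle\psi_b|\psi_a\rangle=\operatorname{Tr}\sqrt{\rho^b}\sqrt{\rho^a}$. Write $\psi_{\mathbf x}$ for the tensor product along a word. Decoding operators act trivially on the purifying systems. We repeatedly use $\|E\psi\|^2\le\langle\psi|E|\psi\rangle$ for $0\le E\le\mathbb 1$.

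### A.1. Proof of Lemma 3.6

Suppose that the two words $\mathbf x,\mathbf x'$ are confusable. Since $\Pi_{\mathbf x}\le\mathbb 1-\Pi_{\mathbf x'}$,
$$\kappa^m\le\langle\psi_{\mathbf x'}|\psi_{\mathbf x}\rangle\le\|\Pi_{\mathbf x}\psi_{\mathbf x'}\|+\|(\mathbb 1-\Pi_{\mathbf x})\psi_{\mathbf x}\|\le2A^{-m/2}<\kappa^m ,$$
a contradiction. ∎

### A.2. Proof of Lemma 3.7

We first show that every operator $X$ admits an operator $E$ with
$$0\le E\le\mathbb 1,\qquad E\le2XX^\dagger,\qquad\mathbb 1-E\le2(\mathbb 1-X)^\dagger(\mathbb 1-X). \tag{11}$$
This is an operator form of the harmonic-mean bound for binary testing of Cheng and Liu [20]. We give a direct proof.

Define $Jw=(Xw,(\mathbb 1-X)w)$. The two components sum to $w$, so $J^\dagger J\ge\frac12\mathbb 1$. Put $E=X(J^\dagger J)^{-1}X^\dagger$, which gives $E\le2XX^\dagger$.

The operator $E$ is the upper-left block of the orthogonal projection onto the range of $J$. Hence $0\le E\le\mathbb 1$, and $\langle w|\mathbb 1-E|w\rangle$ is the squared distance from $(w,0)$ to that range. This squared distance is at most
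$$\|(w,0)-Jw\|^2=2\|(\mathbb 1-X)w\|^2,$$
which proves (11).

We turn to the lemma. Injectivity follows from Lemma 3.6 with $m=1$. For $(c,\mathbf y)\in U$, define
$$\Gamma^c_{\mathbf y}=\langle\psi_c|\Pi_{(c,\mathbf y)}|\psi_c\rangle,$$
where the inner product is taken on the first system and its purification. For each fixed $c$, these operators decode the corresponding suffixes with error at most $\varepsilon$. This settles the case $a=b$.

For $a\ne b$, put
$$P=\sum_{\mathbf y:(a,\mathbf y)\in U}\Pi_{(a,\mathbf y)},\qquad X=\frac{\langle\psi_b|P|\psi_a\rangle}{\langle\psi_b|\psi_a\rangle}.$$
If $(a,\mathbf y)\in U$, then
$$\|(\mathbb 1-X)\psi_{\mathbf y}\|^2\le\kappa^{-2}\|(\mathbb 1-P)(\psi_a\otimes\psi_{\mathbf y})\|^2\le\varepsilon/\kappa^2 .$$
If $(b,\mathbf y)\in U$, then
$$\|X^\dagger\psi_{\mathbf y}\|^2\le\kappa^{-2}\|P(\psi_b\otimes\psi_{\mathbf y})\|^2\le\varepsilon/\kappa^2 .$$
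By (11), the measurement $E_a=E$, $E_b=\mathbb 1-E$ recovers the deleted letter from the suffix with error at most $\varepsilon'=2\varepsilon/\kappa^2$.

Decode with the operators $\sqrt{E_c}\,\Gamma^c_{\mathbf y}\sqrt{E_c}$, whose sum is at most $\mathbb 1$. Since $(\mathbb 1-\sqrt{E_c})^2\le\mathbb 1-E_c$, the error on the suffix of $(c,\mathbf y)$ is
$$\langle\psi_{\mathbf y}|\mathbb 1-E_c|\psi_{\mathbf y}\rangle+\Big\|\sqrt{\mathbb 1-\Gamma^c_{\mathbf y}}\,\sqrt{E_c}\,\psi_{\mathbf y}\Big\|^2\le\varepsilon'+\big(\sqrt\varepsilon+\sqrt{\varepsilon'}\big)^2\le2\varepsilon+3\varepsilon'\le A\varepsilon .\qquad∎$$

## References

[1] H.-C. Cheng, E. P. Hanson, N. Datta and M.-H. Hsieh, "Duality between source coding with quantum side information and c-q channel coding," arXiv:1809.11143.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory* 19, 1973.

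[3] J. Chen, D.-K. He, A. Jagmohan, L. A. Lastras-Montaño and E.-H. Yang, "On the linear codebook-level duality between Slepian–Wolf coding and channel coding," *IEEE Trans. Inf. Theory* 55, 2009.

[4] R. Ahlswede and G. Dueck, "Good codes can be produced by a few permutations," *IEEE Trans. Inf. Theory* 28, 1982.

[5] R. Ahlswede, "Coloring hypergraphs: a new approach to multi-user source coding II," *J. Combin. Inform. System Sci.* 5, 1980.

[6] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Inf. Theory* 22, 1976.

[7] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.* 13, 1975.

[8] K. Marton, "On the Shannon capacity of probabilistic graphs," *J. Combin. Theory Ser. B* 57, 1993.

[9] "Shannon capacity of finite graphs: from finite codes to product laws," arXiv:2612.24294, Section 28.

[10] "Maximally universal quantum protocols," arXiv:2612.39635, Section 4.4.

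[11] J. M. Renes, "Tight lower bound on the error exponent of classical-quantum channels," arXiv:2407.11118.

[12] K. Li and D. Yang, "Reliability function of classical-quantum channels," arXiv:2407.12403.

[13] M. Krivelevich, B. Sudakov and V. H. Vu, "Covering codes with improved density," *IEEE Trans. Inf. Theory* 49, 2003.

[14] O. Pikhurko, "Constructions of Turán systems that are tight up to a multiplicative constant," *Adv. Math.*, 2025.

[15] P. Gács, "Reliable computation with cellular automata," *J. Comput. System Sci.* 32, 1986.

[16] S. Bravyi and J. Haah, "Quantum self-correction in the 3D cubic code model," *Phys. Rev. Lett.* 111, 2013.

[17] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.* 41, 1982.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* 58, 1963.

[19] L. Lovász, "Kneser's conjecture, chromatic number, and homotopy," *J. Combin. Theory Ser. A* 25, 1978.

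[20] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246.
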